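# Download Delay Limits of Coded Caching in Statistically Identical Mobile Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a file can be retrieved from caches in mobile devices when a base station supplies whatever the devices do not. Our lower bounds hold for all storage codes, including nonlinear codes that mix files, and for all adaptive download protocols.

First, suppose that time is spent on transferring data over one device-to-device link. Devices may leave during a download according to any exchangeable law, and no device joins. We determine the minimum average delay exactly. It is approached by per-file maximum distance separable (MDS) codes with round-robin download.

Second, suppose that time is spent on contacting devices. Devices are present independently, and their expected storage exceeds the library size by a fraction $\delta\le1$. We take a fixed cache size, a device list with a fixed positive fraction of outdated entries, large files, and a large library in which every file has at least a constant fraction of the average popularity. The minimum delay is then $\Theta(\min\{\delta^{-2},\Lambda^{2/3}\})$ contact times, where $\Lambda$ is the time to download a file from the base station. For fixed $0<\delta\le1/8$, per-file codes lose an unbounded factor as $\Lambda$ grows.

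## I. Introduction

Caching popular content near the users relieves the base station (BS) of a cellular network and shortens downloads. The caches may be placed in small BSs [1] or in the mobile devices, which then serve each other by device-to-device (D2D) communication [2]. A user reaches only a random subset of the caches, so it is natural to protect the content with an erasure code.

In [3], Piemontese and Graell i Amat analyzed a cluster of roaming devices in which each storage node holds one symbol of an $(n,k)$ maximum distance separable (MDS) code for each cached file. A requesting node works through a periodically updated list of storage nodes, which may leave in the meantime, and obtains the missing symbols from the BS. They found that the delay falls as $k$ grows and that it depends strongly on the age of the list. Their results also suggest that their allocation of memory to files is suboptimal. In [4], the dimensions of per-file MDS codes were optimized for a related model, and spreading each file over all devices was observed numerically to be best. In [5], MDS codes were shown to minimize the mean download time of one file from servers that do not leave. These works leave open how small the delay can be when the code may mix files and the protocol is arbitrary.

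The number of nodes that must be read has been studied separately. In [6], [7], it was shown that repair groups of size $\Theta(\log(1/\delta))$ are necessary and sufficient at gap $\delta$ from the capacity of the erasure channel. Such a group is useful only if all its members are present. In [8], a change of measure gave inverse-square lower bounds on the largest fixed decoding neighborhood, for the binary symmetric and Gaussian channels. That argument does not give such a bound on the *average* cost of an adaptive protocol. Just beyond capacity, Fano's inequality forces only a small fraction of the requests to fail, and a protocol can afford to spend more on those.

In this paper, we bound the delay of all codes and protocols in two regimes.

1. **Time is spent on data.** For any exchangeable departure process, with one D2D link and no arrivals during a download, Theorem 1 gives the exact minimum delay. The limit of large $k$, with a suitable allocation and round-robin download, cannot be beaten.
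2. **Time is spent on contacts.** For independently present nodes, an outdated list, and the other assumptions stated in the abstract, Theorem 2 gives the minimum delay up to a constant factor. Making the BS load negligible with storage overhead $\delta$ takes $\Theta(\delta^{-2})$ contacts on average. Corollary 2 shows that coding across files is needed to attain this.

The main new tool is Lemma 3. It shows that if a random set of nodes determines most of the files, then further nodes are mostly redundant, even though the set of determined files depends on the nodes drawn.

Several ingredients come from elsewhere. Lemma 1 is the converse argument for priority encoding and multilevel diversity coding [9], [10]. The random relabeling in Lemma 2 is familiar from online matching [11]. Lemma 3 controls a selection bias by an entropy, as in [12], and Lemma 4 uses a change of measure in the spirit of [8]. The code of Lemma 5 is a hierarchical code [13], [14], and similar hierarchies give a small average access cost in source coding [15].

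Section II describes the model. Sections III and IV treat the two regimes, Section V gives numerical values, and Section VI concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $X_{\mathcal K}=(X_j)_{j\in\mathcal K}$. Entropy $H$ and mutual information $I$ are measured in files. They refer only to the randomness of the file contents, with the request and all sets of nodes or files held fixed. Averages over the latter are written with $\mathbb E$. The binary entropy function in nats is $h$.

## II. System Model

The library $W=(W_1,\dots,W_Z)$ consists of independent uniform files of $B$ bits. File $i$ is requested with probability $z_i$, where $z_1\ge\dots\ge z_Z$. The library, the request and the mobility are independent.

*Data allocation and coding strategy.* There are $n$ storage nodes. Node $j$ stores an arbitrary function $X_j$ of $W$ with at most $MB$ bits. The code is *per-file* if each $X_j$ is a concatenation of fixed-length strings, each depending on a single file.

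*Data delivery.* The requester first runs a D2D session. The BS then sends a word of a prefix-free code, which may depend on all that the requester knows, and the requester must recover its file without error. The BS needs $\Lambda\ge1$ time units (t.u.) per $B$ bits. The mean length of its message is at least the conditional entropy of the file given what the requester knows.

We describe deterministic schemes. Shared randomness is handled by conditioning on it and averaging, since the objective in Theorem 1 is convex and the delay in Theorem 2 is linear.

*Transfer-limited model.* A *scenario* $(O,\mathcal L,L_1,\dots,L_n)$ describes the network at the time of a request.

- $O=\{j\}$ if the requester is storage node $j$, and $O=\emptyset$ otherwise. We put $p_{\rm s}=\Pr\{O\ne\emptyset\}$.
- $\mathcal L\subseteq[n]$ is the list of storage nodes announced by the BS.
- $L_j\in[0,\infty)$ is the time until node $j$ becomes unreachable, because it or the requester leaves. We set $L_j=0$ if $j$ is unlisted, has already left, or belongs to $O$.

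We assume only that the law of the scenario is *exchangeable*, i.e., invariant under relabeling of the nodes. This allows any lifetime distribution, group departures and outdated lists. As in [3], nodes that arrive during a download are not used.

The D2D link carries one bit in each slot of $1/B$ t.u. At the start of a slot, the requester either ends the session or addresses one node. Its decision may depend on the request, $O$, $X_O$, $\mathcal L$, the bits received, and all departures so far. If the addressed node is reachable throughout the slot, it returns one bit. This bit may be any function of its cache and of the requester's knowledge.

Let $\overline T_{\rm d}$ be the mean session length. A request that finds the link busy is served by the BS. Following [3], we model the link as idle with probability $P=1/(1+\omega\overline T_{\rm d})$, independently of the request and its scenario, where $\omega\ge0$ is the total request rate. Let $r_1$ and $r_0$ be the mean numbers of files sent by the BS when the link is idle and busy, respectively. The average download delay is
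$$
\overline T_{\rm dw}=P(\overline T_{\rm d}+\Lambda r_1)+(1-P)\Lambda r_0. \tag{1}
$$

*Contact-limited model.* Each node is listed independently with probability $\lambda\in(0,1]$. Each listed node is still present, independently, with probability $p\in(0,1]$. For the mobility of [3] with $C$ clusters, departure rate $\mu$ and a list of age $a$, these are $\lambda=1/C$ and $p=e^{-\mu a}$.

Let $S$ be the set of present nodes and put $\pi=\lambda p$. We assume that $\pi\le1/2$, that $M$ is a positive integer, and that
$$
n=\left\lfloor\frac{(1+\delta)Z}{\pi M}\right\rfloor,\qquad 0\le\delta\le1 .
$$
Thus $\delta$ is the relative storage overhead of the present nodes.

The requester knows $\mathcal L$ but not $S$, and has no cache of its own. It tries nodes one at a time, adaptively. An attempt takes 1 t.u. It reveals whether the node is present and, if so, its whole cache. Without loss of generality, only listed nodes are tried, each at most once. The set $S$ does not change during the session, and the link is never busy.

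With $q$ attempts and $r$ files sent by the BS on average, the delay is $q+\Lambda r$. We denote by $D^*$ the limit inferior, as $B\to\infty$, of the minimum delay over all codes and protocols.

## III. Transfer-Limited Download Delay

We first associate a memory allocation with an arbitrary code. Let $f_i(s)$ be the average of $I(W_i;X_{\mathcal K})$ over all sets $\mathcal K$ of $s$ nodes, and put
$$
x_i=\max_{1\le s\le n}\frac{f_i(s)}{s}\in[0,1]. \tag{2}
$$

**Lemma 1.** *Every code satisfies $\sum_i x_i\le M$.*

*Proof.* Let $s_i$ attain the maximum in (2). For this proof, number the files so that $s_1\le\dots\le s_Z$. Let $g_i(s)$ be the average of $H(X_{\mathcal K}\mid W_1,\dots,W_i)/s$ over all sets of size $s$. Han's inequality [16] states that $g_i(s)$ is nonincreasing in $s$.

The files are independent, so $I(W_i;X_{\mathcal K})\le I(W_i;X_{\mathcal K}\mid W_1,\dots,W_{i-1})$. Hence $x_i\le g_{i-1}(s_i)-g_i(s_i)$. Summing and using $g_i(s_{i+1})\le g_i(s_i)$ gives $\sum_ix_i\le g_0(s_1)\le M$. ∎

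For a given scenario, let $S(t)=\{j:L_j>t\}$, $N(t)=|S(t)|$ and $L=\max_jL_j$. Define
$$
u(t)=\int_0^t\frac{ds}{N(s)}\quad(0\le t\le L),\qquad
\tau(x)=\max\{t\in[0,L]:u(t)\le x\}.
$$
If each node holds $x$ files' worth of data and the link is shared equally among the reachable nodes, then $\tau(x)$ is the time at which the data runs out. Since $N$ is nonincreasing, $\tau$ is nondecreasing, concave and $n$-Lipschitz. Therefore
$$
\varphi(x)=\mathbb E\min\{1,\;x|O|+\tau(x)\} \tag{3}
$$
is nondecreasing and concave.

**Lemma 2.** *Let $Y$ be the record of a session for file $i$. For every code and protocol,*
$$
\mathbb E\,I(W_i;X_O,Y)\le\varphi(x_i).
$$

*Proof.* See Appendix A. ∎

For $\eta\ge o\ge0$, define
$$
\Psi(o,\eta)=\Lambda(1-o)-\frac{(\Lambda-1)(\eta-o)}{1+\omega(\eta-o)} .
$$
This function is convex and is nonincreasing in each argument.

**Theorem 1.** *In the transfer-limited model with exchangeable mobility, the infimum of $\overline T_{\rm dw}$ over all file sizes, codes and protocols is the value of the convex program*
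$$
\min\Big\{\Psi\Big(p_{\rm s}\sum_i z_ix_i,\ \sum_iz_i\varphi(x_i)\Big):\ x\in[0,1]^Z,\ \sum_ix_i\le M\Big\}. \tag{4}
$$
*It is approached by per-file MDS codes spread evenly over all nodes, with round-robin download.*

*Proof.* For an arbitrary scheme, put
$$
o=\sum_iz_i\,\mathbb E I(W_i;X_O),\qquad \eta=\sum_iz_i\,\mathbb E I(W_i;X_O,Y).
$$
Then $r_0\ge1-o$ and $r_1\ge1-\eta$. Given the scenario and $X_O$, the received bits form a prefix-free description of $Y$. Hence $\overline T_{\rm d}\ge\eta-o$. By (1),
$$
\overline T_{\rm dw}\ge\Lambda(1-o)-\frac{\Lambda(\eta-o)-\overline T_{\rm d}}{1+\omega\overline T_{\rm d}}\ge\Psi(o,\eta),
$$
because the fraction decreases in $\overline T_{\rm d}$.

Exchangeability and (2) give $o\le p_{\rm s}\sum_iz_ix_i$, and Lemma 2 gives $\eta\le\sum_iz_i\varphi(x_i)$. Lemma 1 and the monotonicity of $\Psi$ show that (4) is a lower bound.

Conversely, fix a feasible $x$. Split each file into $k$ symbols and encode it with an $(nk,k)$ Reed–Solomon code, taking $B$ to be a large multiple of $k$. Give each node $\lfloor kx_i\rfloor$ symbols of file $i$, with no symbol stored twice.

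In each round, the requester asks for one new symbol from every listed node outside $O$ that has not yet failed. It stops when it holds $k$ symbols or has nothing left to ask for. An attempt takes $1/k$ t.u., and at most $n$ attempts fail.

Suppose that it stops at time $t$ with fewer than $k$ symbols. If $t\ge L$, then $t\ge\tau(x_i)$. Otherwise it has completed $\lfloor kx_i\rfloor$ rounds. During a round of $m$ attempts at most $m$ nodes are reachable, so $u$ grows by at least $1/k$. In both cases,
$$
t\ge\tau(\lfloor kx_i\rfloor/k)\ge\tau(x_i)-n/k .
$$
The requester therefore holds at least $\min\{1,x_i|O|+\tau(x_i)\}-(2n+1)/k$ of the file.

Together with Lemma 2, this shows that $r_1\to1-\sum_iz_i\varphi(x_i)$ as $k\to\infty$. Also, $r_0\to1-p_{\rm s}\sum_iz_ix_i$ and $|\overline T_{\rm d}-(r_0-r_1)|\le n/k$. Substitution in (1) gives the objective in (4). ∎

For exponential lifetimes and a large cluster, $\varphi$ has a closed form.

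**Corollary 1.** *Let each node be listed independently with probability $n_{\rm c}/n$, and let the age of the list be uniform on $[0,\Delta]$. Let the nodes and the requester leave independently at rate $\mu$. As $n_{\rm c}\to\infty$ with $y$ fixed,*
$$
\varphi(y/n_{\rm c})\to\frac1\Delta\int_0^\Delta\min\Big\{\frac{ye^{-\mu a}}{1+\mu ye^{-\mu a}},\ \frac{1-e^{-\mu}}{\mu}\Big\}\,da . \tag{5}
$$

*Proof.* Condition on the age $a$ and on the requester's departure time $L_0$. Uniformly for $t<\min\{1,L_0\}$, we have $N(t)/n_{\rm c}\to e^{-\mu(a+t)}$ in probability. Hence $n_{\rm c}u(t)\to e^{\mu a}(e^{\mu t}-1)/\mu$. The minimum in (3) therefore tends to
$$
\min\{1,\ L_0,\ \mu^{-1}\ln(1+\mu ye^{-\mu a})\}.
$$
Bounded convergence and $\mathbb E\min\{t,L_0\}=(1-e^{-\mu t})/\mu$ give (5). ∎

## IV. Contact-Limited Download Delay

The optimal scheme of Theorem 1 contacts every listed node. We now ask how many contacts are necessary.

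The converse has three steps. A protocol with $q$ attempts cannot notice the removal of a fraction of the present nodes of order $q^{-1/2}$. The remaining nodes thus nearly determine most files. The removed nodes were therefore mostly redundant, and they must be paid for by the storage overhead or by the BS. The next lemma justifies the last step.

In Lemmas 3 and 4, the library may have any distribution on $(\{0,1\}^B)^Z$.

**Lemma 3.** *Let $U$ contain each node independently with probability $\theta$. Let $A=A(U)\subseteq[Z]$ be any function of $U$ with $\mathbb E|A|\ge(1-\beta)Z$, where $\beta\le1/2$. Then*
$$
\theta\,\mathbb E\sum_{j=1}^nH(X_j\mid X_U,W_A)\le2Z\big(\beta+Mh(\beta)\big).
$$

*Proof.* See Appendix B. ∎

Call a protocol *oblivious* if the nodes it tries and its decision to stop depend only on the request, the list, and which earlier attempts succeeded. Put $w(0)=1$ and, for $q>0$,
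$$
w(q)=\min\Big\{1,\ \max\Big\{\sqrt{\frac{1-p}{pq}},\ \frac1q\Big\}\Big\}.
$$

**Lemma 4.** *There is $c_0\in(0,1)$, depending only on $M$, with the following property. Suppose that $H(W)\ge(1-\gamma)Z$ and that requests are uniform. If an oblivious protocol makes $q$ attempts and obtains $r$ files from the BS on average, then*
$$
\delta+\gamma+r\ge c_0\,w(q).
$$

*Proof.* See Appendix C. ∎

The matching code starts from per-file MDS codes. It adds a few parity symbols for pairs of files, for pairs of pairs, and so on.

**Lemma 5.** *Let $\delta>0$, $k=\lceil68/\delta^2\rceil$, and let $\ell_0\ge0$ be an integer. For all sufficiently large multiples $B$ of $k$, there are a linear code and a protocol with*
$$
q\le\frac{10k}{p},\qquad r\le4^{-\ell_0}+\frac{2^{\ell_0}kM}{Z}.
$$
*The protocol reads only one symbol of $B/k$ bits from each node that it reaches.*

*Proof.* See Appendix D. ∎

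**Theorem 2.** *Consider the contact-limited model with $z_i\ge\kappa/Z$ for all $i$, and put*
$$
\Phi=\min\Big\{\frac1{p\delta^2},\ \Big(\frac{\Lambda^2}{p}\Big)^{1/3},\ \Lambda\Big\},
$$
*where $1/0=\infty$. There is $c>0$, depending only on $M$, such that for every $Z$,*
$$
D^*\ge c\kappa\,(1-p)\,\Phi\qquad\text{and}\qquad D^*\ge c\kappa\min\{1/\delta,\sqrt\Lambda\}. \tag{6}
$$
*If $Z$ is sufficiently large in terms of $M$, $\delta$, $p$ and $\Lambda$, then*
$$
D^*\le700\,\Phi . \tag{7}
$$

A Zipf law with exponent $0\le\sigma<1$ satisfies the hypothesis with $\kappa=1-\sigma$. For fixed $M$ and $\kappa$, the bounds have the same order whenever $p$ is bounded away from one.

*Proof. Lower bounds.* The delay is at least $\kappa$ times the delay under uniform requests, so assume that requests are uniform.

The mean number of successful attempts is $pq$. If no attempt succeeds, the requester learns nothing about the file. Hence $r\ge1-pq$, and
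$$
D^*\ge\tfrac12\min\{1/p,\Lambda\}.
$$
This proves (6) when $\delta\ge c_0/2$. Assume now that $\delta<c_0/2$.

We reduce to an oblivious protocol. Take any scheme with delay $D$. Let $\Theta(W)$ be the table that gives the sequence of nodes tried for every request, list and set of present nodes. The number of possible tables is at most some $\Gamma$ that depends only on $n$ and $Z$.

By Markov's inequality, the tables with conditional delay at most $2D$ have total probability at least $1/2$. One of them has probability at least $1/(2\Gamma)$, and we condition on it. The protocol is now oblivious, the mobility is unchanged, and $H(W)\ge Z-\log_2(2\Gamma)/B$.

Apply Lemma 4 and let $B\to\infty$ along a suitable subsequence. Since $w$ is continuous, we obtain $q,r\ge0$ with
$$
q+\Lambda r\le2D^*,\qquad \delta+r\ge c_0w(q).
$$
There are three cases.

- If $\delta\ge c_0w(q)/2$, then $w(q)<1$. Hence $q\ge c_0^2(1-p)/(4p\delta^2)$ and $q\ge c_0/(2\delta)$.
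- If $r\ge c_0w(q)/2$ and $w(q)=1$, then $\Lambda r\ge c_0\Lambda/2$.
- If $r\ge c_0w(q)/2$ and $w(q)<1$, then the inequalities $q+b/\sqrt q\ge b^{2/3}$ and $q+b/q\ge\sqrt b$ give
$$
q+\Lambda r\ge\max\Big\{\Big(\frac{c_0^2\Lambda^2(1-p)}{4p}\Big)^{1/3},\ \Big(\frac{c_0\Lambda}{2}\Big)^{1/2}\Big\}.
$$

Each case implies both bounds in (6).

*Upper bound.* The BS alone gives delay $\Lambda$. For $\delta>0$, choose $\ell_0$ and then $Z$ in Lemma 5 so that $\Lambda r\le1$. This gives delay at most $690/(p\delta^2)+1$.

The middle term of $\Phi$ matters only if $p\Lambda\ge1$. In that case, take $k=\lceil(p\Lambda)^{2/3}\rceil$ and form groups of $\lfloor k/\pi\rfloor$ nodes. Each group stores $kM$ files. Every file has its own MDS code of dimension $k$, with one symbol per node. Fewer than $kM$ files remain uncached, and we choose them to be the least popular.

The requester tries all listed nodes of the relevant group, so $q\le k/p$. The number $s$ of present nodes in a group has mean in $(k-1,k]$ and variance at most $k$. Therefore
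$$
r\le\frac{\mathbb E(k-s)^+}{k}+\frac{kM}Z\le\frac2{\sqrt k}+\frac{kM}{Z}.
$$
For large $Z$, the delay is at most $4(\Lambda^2/p)^{1/3}+1$. Since $\Phi\ge1$, (7) follows. ∎

Taking $\Lambda=1/(p\delta^3)$ gives a statement about codes alone. Fix $M$ and $p<1$, and consider long files and uniform requests. As $\delta\to0$, every scheme with $r=o(\delta)$ makes $\Omega(\delta^{-2})$ attempts on average. By Lemma 5, $O(\delta^{-2})$ attempts suffice for arbitrarily small $r$ in a large library. For $\lambda=M=1$ and $p\le1/2$, this determines the order of the average number of queries needed to decode one message symbol near the capacity of the large-alphabet erasure channel.

In contrast to Theorem 1, per-file codes are not sufficient in this regime.

**Corollary 2.** *Under the assumptions of Theorem 2, let $0<\delta\le1/8$. Every per-file code has delay at least $(\kappa/64)\ln\Lambda$. For every $\Lambda$, however, $D^*\le700/(p\delta^2)$ once $Z$ is sufficiently large.*

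*Proof.* The second claim follows from (7). For the first, take uniform requests. We may assume $q>0$, since otherwise $r\ge1$.

Let node $j$ store $x_{ij}B$ bits of file $i$, and put
$$
J_i=\{j:x_{ij}\ge1/(4q)\},\qquad b_i=\pi\sum_{j\in J_i}x_{ij},\qquad s_i=\pi\sum_{j\notin J_i}x_{ij}.
$$
The average of $b_i+s_i$ over the files is at most $9/8$.

Nodes outside $J_i$ supply on average at most $B/4$ bits of the requested file. Given the other files and the mobility, the bits of file $i$ that are read form a prefix-free description of the session. Hence the average of $b_i$ is at least $3/4-r$.

If $r\le1/8$, the average of $s_i$ is therefore at most $1/2$. By Markov's inequality, at least a fraction $1-2/3-9/64>1/6$ of the files have $s_i\le3/4$ and $b_i\le8$. For such a file, $\pi|J_i|\le32q$, so
$$
\Pr\{S\cap J_i=\emptyset\}\ge e^{-2\pi|J_i|}\ge e^{-64q}.
$$
On this event, the BS sends at least $1-s_i\ge1/4$ of the file on average.

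Thus $r\ge e^{-64q}/24$, and this also holds if $r>1/8$. Minimizing $q+\Lambda e^{-64q}/24$ over $q$ gives at least $(\ln\Lambda)/64$. ∎

## V. Numerical Results

We evaluate the large-cluster limit (5). The parameter $y$ is the amount of a file stored in the listed nodes, relative to the file size. The D2D link completes every download for which the requester stays if and only if
$$
y\ge y^*=e^{\mu\Delta}\,\frac{e^{\mu}-1}{\mu}.
$$
The first factor is the cost of the outdated list, and the second is the cost of departures during the download. Here one t.u. is the time to transfer a file over the D2D link.

| $y^*$ | $\mu\Delta\to0$ | $\mu\Delta=0.5$ | $\mu\Delta=1$ |
|---|---|---|---|
| $\mu=0.01$ | 1.01 | 1.66 | 2.73 |
| $\mu=0.1$ | 1.05 | 1.73 | 2.86 |
| $\mu=1$ | 1.72 | 2.83 | 4.67 |

The coded examples in [3] have $y=3$ and, in our units, $\mu\le0.1$. In a large cluster, this storage suffices for $\mu\Delta\le1.04$.

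The usual cut-set bound, $\min_t\{t+xN(t)\}$, would require only $y\ge e^{\mu\Delta}$ for $\mu\le1$. Lemma 2 is stronger because it uses the fact that the requester does not know which node will leave next.

## VI. Conclusions

We derived delay limits that apply to all codes and protocols for statistically identical caching devices. When time is spent on data and no nodes join during a download, per-file MDS codes with round-robin download approach the exact optimum. When time is spent on contacts, under the assumptions of Theorem 2 and with an outdated list, the delay grows as the inverse square of the storage overhead until it becomes cheaper to use the BS. Attaining this order for a slow BS requires coding across files.

Two gaps remain in Theorem 2. Its lower-bound constant depends on the cache size $M$. For a perfectly accurate list ($p=1$) and large $\Lambda$, it places the delay only between orders $\delta^{-1}$ and $\delta^{-2}$. We have also not treated devices with known, different mobility statistics.

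## Appendix A: Proof of Lemma 2

Fix a scenario, with its functions $S(t)$, $N(t)$ and $u(t)$. Write $x=x_i$ and $\tau=\tau(x)$. Let $\Pi$ be a uniform permutation of $[n]$, and run the protocol in the relabeled scenario in which node $\Pi(j)$ plays the role of $j$. By exchangeability, it suffices to prove
$$
\mathbb E_\Pi\,I(W_i;X_{\Pi(O)},Y)\le\min\{1,\ x|O|+\tau\}. \tag{8}
$$
The bound by $1$ is immediate.

Let $\rho_j(t)$ be the probability, over $\Pi$ and $W$, that node $\Pi(j)$ is addressed in the slot containing $t$. Take $j,j'\in S(t)$. Both are listed, neither belongs to $O$, and both leave after $t$. Exchanging $\Pi(j)$ and $\Pi(j')$ therefore changes nothing that the requester has seen by time $t$, and it preserves the law of $\Pi$. Hence $\rho_j(t)=\rho_{j'}(t)$. Only one node is addressed at a time, so
$$
\rho_j(t)\le1/N(t),\qquad j\in S(t). \tag{9}
$$

Let $\mathcal K=O\cup S(\tau)$. After time $\tau$, no node outside $\Pi(\mathcal K)$ is reachable. By (9), the mean amount received from nodes outside $\Pi(\mathcal K)$, in files, is at most
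$$
\int_0^\tau\frac{N(t)-N(\tau)}{N(t)}\,dt=\tau-N(\tau)u(\tau)=\tau-xN(\tau). \tag{10}
$$
The last equality holds because either $u(\tau)=x$ or $N(\tau)=0$.

Given the relabeled scenario and $X_{\Pi(\mathcal K)}$, the session can be replayed from the bits received from outside $\Pi(\mathcal K)$. The replay also determines when the session ends, so these bits form a prefix-free description of $Y$. Thus (10) bounds $\mathbb E_\Pi H(Y\mid X_{\Pi(\mathcal K)})$.

The set $\Pi(\mathcal K)$ is uniform among sets of size $|O|+N(\tau)$. By (2),
$$
\begin{aligned}
\mathbb E_\Pi I(W_i;X_{\Pi(O)},Y)&\le\mathbb E_\Pi I(W_i;X_{\Pi(\mathcal K)})+\mathbb E_\Pi H(Y\mid X_{\Pi(\mathcal K)})\\
&\le x\big(|O|+N(\tau)\big)+\tau-xN(\tau).
\end{aligned}
$$
This proves (8). ∎

## Appendix B: Proof of Lemma 3

First fix a set $A\subseteq[Z]$ and reveal the membership of the nodes in $U$ in order. Let $\chi_j$ indicate that $j\in U$, and put
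$$
d_j=\frac1M H(X_j\mid X_{U\cap[j-1]},W_A)\in[0,1].
$$
The number $d_j$ depends only on $\chi_1,\dots,\chi_{j-1}$. Since $1-e^{-d}\ge d/2$ on $[0,1]$,
$$
\mathbb E\big[e^{-\chi_jd_j}\mid\chi_1,\dots,\chi_{j-1}\big]=1-\theta(1-e^{-d_j})\le e^{-\theta d_j/2}.
$$
Consequently, $G_A(U)=\sum_j(\theta/2-\chi_j)d_j$ satisfies
$$
\mathbb E\,e^{G_A(U)}\le1. \tag{11}
$$

By the chain rule, $M\sum_j\chi_jd_j=H(X_U\mid W_A)\le Z-|A|$. Conditioning reduces entropy, so $Md_j\ge H(X_j\mid X_U,W_A)$. Thus, for every $A$ and $U$,
$$
M\,G_A(U)\ge\frac\theta2\sum_jH(X_j\mid X_U,W_A)-(Z-|A|). \tag{12}
$$

Now let $Q$ be the probability mass function of $A(U)$. By (11),
$$
\mathbb E\big[Q(A(U))\,e^{G_{A(U)}(U)}\big]\le\sum_AQ(A)\,\mathbb E\,e^{G_A(U)}\le1 .
$$
Jensen's inequality, subadditivity of entropy, and the concavity and monotonicity of $h$ on $[0,1/2]$ give
$$
\mathbb E\,G_{A(U)}(U)\le-\mathbb E\ln Q(A(U))\le\sum_ih\big(\Pr\{i\notin A(U)\}\big)\le Zh(\beta).
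$$
Put $A=A(U)$ in (12) and take expectations to obtain the lemma. ∎

## Appendix C: Proof of Lemma 4

Choose $\beta\in(0,1/2]$, depending only on $M$, such that $\beta+Mh(\beta)\le1/16$. Put
$$
K=4/\beta,\qquad \varepsilon=\beta^2w(q)/8\le1/2 .
$$
Obtain $U$ from $S$ by deleting each node independently with probability $\varepsilon$. The pair $(\mathcal L,U)$ follows the contact-limited model with $p$ replaced by $p'=(1-\varepsilon)p$. In particular, $U$ contains each node independently with probability $\theta=(1-\varepsilon)\pi$.

*Step 1: $U$ nearly determines most files.* Let $V$ be the set of present nodes found in the first $m=\lfloor Kq\rfloor$ attempts, or in all attempts if there are fewer. Let $\mathcal E$ be the event that $H(W_i\mid X_V)\le Kr$, where $i$ is the requested file.

Suppose first that the present set is $S$. The protocol makes more than $Kq$ attempts with probability at most $1/K$. The conditional entropy of $W_i$ given all caches read has mean at most $r$, so it exceeds $Kr$ with probability at most $1/K$. Hence $\Pr\{\mathcal E\}\ge1-\beta/2$.

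The protocol is oblivious, so $\mathcal E$ is determined by $i$, $\mathcal L$ and the outcomes of $m$ attempts. If the protocol stops early, pad the outcomes with independent trials. Given $i$ and $\mathcal L$, the outcomes are then independent Bernoulli variables. Their parameter is $p$ under $S$ and $p'$ under $U$.

The relative entropy of Bernoulli$(p')$ with respect to Bernoulli$(p)$ is at most $p\varepsilon^2/(1-p)$ nats. By coupling and Pinsker's inequality, the total variation distance between the two sequences of outcomes is at most
$$
\min\Big\{m\varepsilon,\ \varepsilon\sqrt{\frac{mp}{2(1-p)}}\Big\}\le\frac\beta2 .
$$
The second term is omitted if $p=1$. The inequality follows from $m\le4q/\beta$ and the definition of $\varepsilon$.

Thus $\Pr\{\mathcal E\}\ge1-\beta$ when the present set is $U$. In that case $V\subseteq U$. Therefore
$$
A=A(U)=\{i:H(W_i\mid X_U)\le Kr\}
$$
satisfies $\mathbb E|A|\ge(1-\beta)Z$ and $H(W_A\mid X_U)\le KrZ$.

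*Step 2: the deleted nodes are mostly redundant.* We have
$$
H(X_S\mid X_U)\le H(W_A\mid X_U)+\sum_{j\in S\setminus U}H(X_j\mid X_U,W_A).
$$
Given $U$, a node outside $U$ belongs to $S$ with probability $\varepsilon\pi/(1-\theta)$. This is at most $4\varepsilon\theta$, because $\varepsilon,\pi\le1/2$. Lemma 3 gives
$$
\mathbb E H(X_S\mid X_U)\le KrZ+8\varepsilon Z\big(\beta+Mh(\beta)\big)\le(Kr+\varepsilon/2)Z. \tag{13}
$$

*Step 3: storage accounting.* The BS completes every file, so
$$
\mathbb EH(W\mid X_S)\le\sum_i\mathbb EH(W_i\mid X_S)\le rZ .
$$
Hence $\mathbb EH(X_S)\ge(1-\gamma-r)Z$. On the other hand,
$$
\mathbb EH(X_U)\le n\theta M\le(1-\varepsilon+\delta)Z .
$$
It follows that
$$
\mathbb EH(X_S\mid X_U)\ge(\varepsilon-\delta-\gamma-r)Z. \tag{14}
$$

Combining (13) and (14) gives $\delta+\gamma+(K+1)r\ge\varepsilon/2$. The lemma holds with $c_0=\beta^2/(16(K+1))$. ∎

## Appendix D: Proof of Lemma 5

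*Code.* Take a complete binary tree of height $\ell_0$, with its leaves at level $0$. Assign one file to each leaf, and split it into $k$ symbols of the field with $2^{B/k}$ elements. Assign disjoint groups of nodes to the vertices:

- a leaf receives $\lceil(1+\delta/2)k/\pi\rceil$ nodes;
- a vertex at level $\ell\ge1$ receives $\lceil16\ell/(\delta\pi)\rceil$ nodes.

Each node in the group of a vertex $v$ stores one linear combination of all file symbols below $v$.

Let $s_v$ be the number of present nodes in that group. Define the deficit
$$
d_v=\begin{cases}(k-s_v)^+,&v\text{ a leaf},\\ (d_{v'}+d_{v''}-s_v)^+,&v\text{ with children }v',v''.\end{cases}
$$
We choose the coefficients so that, for every present set and every vertex $v$ at level $\ell$, the present nodes in the subtree of $v$ hold combinations of rank at least $2^\ell k-d_v$.

For one present set and one vertex, such a choice exists by induction up the tree. Give each present node a unit vector outside the current span, until that span is full. The corresponding minor is therefore a nonzero polynomial in the coefficients. The product of these finitely many polynomials is nonzero at some point of any sufficiently large field, and we use that point. In particular, $d_v=0$ implies that the present nodes in the subtree of $v$ determine all files below $v$.

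*Storage.* A subtree at level $\ell$ has at most $2^\ell(1+\delta)k/\pi$ nodes. Indeed, its mean number of present nodes per leaf is at most
$$
\Big(1+\frac\delta2\Big)k+1+\sum_{l\ge1}2^{-l}\Big(\frac{16l}{\delta}+1\Big)\le\Big(1+\frac\delta2\Big)k+\frac{34}\delta\le(1+\delta)k .
$$
Each node has room for $kM$ symbols, so $kM$ trees can share the same nodes. Such a bundle stores $2^{\ell_0}kM$ files and uses at most $(1+\delta)/(\pi M)$ nodes per file. Hence $\lfloor Z/(2^{\ell_0}kM)\rfloor$ bundles fit in the $n$ nodes. The files left over are chosen to be the least popular, and their total request probability is at most $2^{\ell_0}kM/Z$.

*Deficits.* Put $\alpha=\delta/4$. For $v$ at level $\ell$, let
$$
a_\ell=\mathbb E\big[e^{\alpha d_v}\mathbf 1\{d_v>0\}\big].
$$
Then $\Pr\{d_v>0\}\le a_\ell$ and $\mathbb Ee^{\alpha d_v}\le1+a_\ell$. A binomial variable $s$ with mean $b$ satisfies
$$
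\mathbb Ee^{-\alpha s}\le e^{-b(1-e^{-\alpha})}\le e^{-b\alpha(1-\delta/8)} .
$$
Since $(1+\delta/2)(1-\delta/8)\ge1$, we have $a_0\le\mathbb Ee^{\alpha(k-s_v)}\le1$.

The deficits of the two children of a vertex and its own count $s_v$ are independent. If $a_{\ell-1}\le1$, then
$$
a_\ell\le(1+a_{\ell-1})^2e^{-7\ell/2}\le4\cdot16^{-\ell}\le4^{-\ell}.
$$
By induction, $\Pr\{d_v>0\}\le4^{-\ell}$ at every level.

*Protocol.* Let $v_0,v_1,\dots,v_{\ell_0}$ be the path from the requested file to the root. At stage $\ell$, the requester tries all listed nodes in the subtree of $v_\ell$ that it has not tried before. It stops and decodes if $d_{v_\ell}=0$. If this fails even at the root, which has probability at most $4^{-\ell_0}$, the BS sends the file. This gives the bound on $r$.

Stage $\ell\ge1$ is reached only if $d_{v_{\ell-1}}>0$. That event is independent of the nodes that are new at stage $\ell$, and the mean number of these that are listed is at most $2^{\ell+1}k/p$. Therefore
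$$
q\le\frac{2k}p\Big(1+\sum_{\ell\ge1}2^\ell\,4^{-(\ell-1)}\Big)=\frac{10k}{p}.\qquad∎
$$
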